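\documentclass{amsart}
\usepackage{amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\He}{\mathbf{He}}
\newcommand{\T}{\mathrm{T}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[How many error moments does polynomial regression need?]
{How many error moments does polynomial regression need? Sharp thresholds at the normal model with classical and Berkson errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Corrected Score estimator in polynomial regression of degree $d$ uses $2d$ moments of the classical error. We ask how many are needed when the error in response is only assumed to have zero conditional mean. Let the true distributions be normal, without this being known, and let $\rho$ be the reliability ratio. Apart from finitely many values of $\rho$ and a discrete set of means of the latent variable, the efficient information is nonsingular if and only if the moments are known up to order at least
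$2d-2\,\#\{1\le j<d:\ 2\rho\sin(\pi j/d)>1\}.$
Under a sufficiently tight sub-Gaussian tail bound, the same number decides whether uniformly valid confidence sets can have diameter of order $n^{-1/2}$ there. We also find the reliability ratio at which the Corrected Score estimator ceases to be efficient, up to finitely many Berkson variances. For $d=2$ we go beyond normality: the error variances alone permit root-$n$ estimation if the latent density satisfies a total positivity condition and is sufficiently smoother than the classical error.
\end{abstract}
\maketitle

\section{Introduction and setup}

Consider the model
$$y=g(\xi)+\varepsilon,\qquad g(\xi)=\beta_0+\beta_1\xi+\dots+\beta_d\xi^d,$$
$$w=x+\delta,\qquad \xi=x+u.$$
The degree $d\ge2$ is given, $\delta$ is the classical error, and $u$ is the Berkson error. The vector $\beta=(\beta_0,\dots,\beta_d)^\T$ is to be estimated from $n$ independent copies of $(w,y)$. We work under the following assumptions.

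\begin{enumerate}[label=(\roman*)]
\item The error $\delta$ is independent of $(x,u,\varepsilon)$, the error $u$ is independent of $x$, $\E[\varepsilon\mid x,u]=0$, and $\E[|x|^d+y^2]<\infty$.
\item $\E\delta=\E u=0$. The moments of $u$ are finite and known up to order $d$, and those of $\delta$ up to order $k$, where $2\le k\le 2d$.
\end{enumerate}

Thus $m(x):=\E[y\mid x]$ is a polynomial whose coefficients are obtained from $\beta$ by a known unit triangular map. The variance of $\varepsilon$ may depend on the regressor, as it does for a binary or a count response.

Liubimov and Kukush \cite{LK} constructed the Corrected Score estimator for this model with $k=2d$ and independent $\varepsilon$. Their estimating function for $\beta$ remains unbiased under (i). Already for a parabola it requires the skewness and the kurtosis of $\delta$, whereas usually only the variance is reported. Our goal is to decide whether the higher moments are needed, and whether the estimator makes the best use of them.

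We answer both questions at the usual benchmark. A \emph{normal point} is a distribution under which $x,\delta,u,\varepsilon$ are independent and normal, with $\sigma_x,\sigma_\delta,\sigma_\varepsilon>0$, $\sigma_u\ge0$ and $\beta_d\ne0$. The statistician does not know that normality holds. Put
$$\mu=\E x,\qquad \rho=\frac{\sigma_x^2}{\sigma_x^2+\sigma_\delta^2},\qquad
s_k=\sin\Big(\frac{\pi}{d}\Big\lfloor\frac{k+2}{4}\Big\rfloor\Big)\quad(2\le k<2d).$$
For $\mu$ outside a discrete set, which is empty for $d=2,3$, the efficient information for $\beta$ is nonsingular if $2\rho s_k>1$, and the information for $\beta_d$ is zero if $2\rho s_k<1$. In particular, the variance of $\delta$ alone suffices when $\rho$ exceeds
$$\tfrac12,\quad \tfrac1{\sqrt3},\quad \tfrac1{\sqrt2},\quad \tfrac1{2\sin(\pi/5)}\approx0.851\qquad\text{for } d=2,3,4,5,$$
and, for nonexceptional $\mu$, it never suffices when $d\ge6$. The same threshold governs confidence sets that are valid over a fixed nonparametric class, provided the tail bound defining the class is tight enough.

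The estimator based on $2d$ moments goes back to Chan and Mak \cite{CM} and Cheng and Schneeweiss \cite{CS}. Hall and Ma \cite{HM} use it under a conditional mean restriction. For efficiency in the linear model see \cite{BR,KM}. For polynomials, the comparisons in \cite{KSW} are with estimators that use the normality of $x$, and the locally efficient estimators of \cite{TM} use a model for the whole error distribution. Unknown error distributions are treated by Schennach and Hu \cite{SH} and by Gassiat, Le Corff and Leh\'ericy \cite{GLL}, who require $\varepsilon$ to be independent of the regressor. In the quadratic model, Meijer, Spierdijk and Wansbeek \cite{MSW} dispense with the variance of $\delta$ but assume that $\delta$ is symmetric with no excess kurtosis. We are not aware of an earlier determination of the number of moments needed under (i).

Several of our tools are classical. Regression identities are turned into differential equations as in the characterization theory of \cite{KLR}. The zero-free disc in Section 4 comes from the stability theory for Cram\'er's theorem \cite{LO}, and the rescaling at a point of maximum modulus is the idea of the Wiman--Valiron method \cite{Hay}.

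Section 2 computes the index of a differential operator, which is the source of the thresholds. Section 3 deals with the efficient information and with the Corrected Score estimator. Section 4 constructs confidence sets and proves a lower bound for them. Section 5 treats the quadratic model without normality, and Section 6 concludes.

Throughout, CS stands for Corrected Score and ACM for asymptotic covariance matrix. We write $\Pi_r$ for the polynomials of degree at most $r$ and $\He_n$ for the monic Hermite polynomials. A set of reals is discrete if it has no finite accumulation point. The letter $C$ denotes constants that may change from line to line.

\section{A differential operator attached to the model}

Fix a normal point and put $p(z)=\E\,m(x+\sigma_xz)$. This polynomial has degree $d$; call its leading coefficient $p_d$. If $\mu$ changes while $m$ and $\sigma_x$ stay fixed, then $p$ is translated. Define
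$$LG=\sum_{j=1}^d\frac{p^{(j)}}{j!}\,G^{(j-1)}.$$
The coefficient of $G^{(d-1)}$ is the constant $p_d\ne0$, and
\begin{equation}\label{degree}
\deg Lz^n=n+d-1,\qquad Lz^n=O(z^{n-d+1})\ \text{ as } z\to0.
\end{equation}
With $\omega=e^{2\pi i/d}$, the leading terms of $L$ are described by the identity
\begin{equation}\label{symbol}
\sum_{j=1}^d\binom dj z^{d-j}\eta^{j-1}=\frac{(z+\eta)^d-z^d}{\eta}=\prod_{j=1}^{d-1}\big(\eta-(\omega^j-1)z\big).
\end{equation}
We call the numbers $|\omega^j-1|=2\sin(\pi j/d)$, $1\le j<d$, \emph{critical}. Let $N(\nu)$ be the number of indices $j$ for which the critical number exceeds $\nu$.

For $\nu>0$, let $F_\nu$ be the Hilbert space of entire functions with orthonormal basis $e_n=(\sqrt\nu z)^n/\sqrt{n!}$. Let $D_\nu$ be the Hilbert space of sums $\sum g_ne_n$ with $\sum(n+1)^{d-1}|g_n|^2<\infty$, and let $D_\nu^{(k)}$ be its subspace of functions with a zero of order at least $k$ at the origin. Put
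$$E_\nu=\{G\in D_\nu:\ LG\in\Pi_d\}.$$

\begin{lemma}\label{index}
Let $\nu>0$ be noncritical. Then $L:D_\nu\to F_\nu$ is Fredholm of index $d-1-2N(\nu)$, and $\dim E_\nu=2d-2N(\nu)$. The space $E_\nu$ is constant on each interval free of critical numbers. It consists of all entire $G$ with $LG\in\Pi_d$ and $G(z)=O(e^{\nu|z|^2/2})$.
\end{lemma}

\begin{proof}
We have $ze_n=\sqrt{(n+1)/\nu}\,e_{n+1}$ and $e_n'=\sqrt{\nu n}\,e_{n-1}$. In the orthonormal bases $(n+1)^{-(d-1)/2}e_n$ of $D_\nu$ and $e_n$ of $F_\nu$, the matrix of $L$ is therefore banded, and each diagonal converges. So it is a compact perturbation of a Toeplitz matrix. By \eqref{symbol}, the symbol of the latter is
$$p_d\prod_{j=1}^{d-1}\big(\nu^{1/2}\bar\zeta-(\omega^j-1)\nu^{-1/2}\zeta\big),\qquad|\zeta|=1.$$
A Toeplitz operator with a continuous nonvanishing symbol is Fredholm, and its index is minus the winding number of the symbol \cite[Ch.~1]{BS}. The $j$th factor has winding number $1$ if $|\omega^j-1|>\nu$, and $-1$ otherwise. This gives the index.

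The space $LD_\nu+\Pi_d$ is closed, and by \eqref{degree} it contains every polynomial. Hence the induced map $D_\nu\to F_\nu/\Pi_d$ is onto, and its kernel $E_\nu$ has dimension $(d-1-2N(\nu))+(d+1)$.

The spaces $E_\nu$ increase with $\nu$, so they coincide when their dimensions do. Functions in $F_\nu$ are $O(e^{\nu|z|^2/2})$ by the Cauchy--Schwarz inequality. Conversely, an entire function with this bound lies in $D_{\nu'}$ for all $\nu'>\nu$, by Cauchy's estimates.
\end{proof}

For $k<2d$, we denote by $\nu_-<2s_k<\nu_+$ any positive numbers such that $2s_k$ is the only critical number in $[\nu_-,\nu_+]$. The spaces $E_{\nu_\pm}$ do not depend on this choice.

\begin{lemma}\label{wronski}
Let $2\le k<2d$. There are discrete sets $Z_-$ and $Z_+$, depending only on $k,m,\sigma_x$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $\mu\notin Z_-$, then $E_{\nu_-}\cap D_{\nu_-}^{(k)}=\{0\}$.
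\item If $\mu\notin Z_+$, then some $G\in E_{\nu_+}\cap D_{\nu_+}^{(k)}$ with real coefficients has $\deg LG=d$.
\end{enumerate}
The set $Z_-$ is empty if $k\le5$, and $Z_+$ is empty if $\lfloor(k+2)/4\rfloor=\lfloor d/2\rfloor$. Both are empty if $d\le3$.
\end{lemma}

\begin{proof}
The $i$th smallest critical number, counted with multiplicity, is $2\sin(\pi\lceil i/2\rceil/d)$. For $i=\lfloor k/2\rfloor$ this is $2s_k$. Lemma \ref{index} then gives
$$\dim E_{\nu_-}\le k<\dim E_{\nu_+}.$$
The subspace $E'=\{G\in E_{\nu_+}:\deg LG<d\}$ has codimension one, because it does not contain $G=z$.

A change of $\mu$ translates $E_{\nu_-}$, $E_{\nu_+}$ and $E'$. This follows from the growth description in Lemma \ref{index} and the local constancy in $\nu$. The Wronskians of these three spaces are entire and not identically zero. Let $Z_-$ be the set of $\mu$ for which the first vanishes at the origin, and $Z_+$ the set for which one of the other two does. Both sets are discrete.

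In an $r$-dimensional space whose Wronskian is nonzero at the origin, the functions with a zero of order at least $k$ there form a subspace of dimension $\max(r-k,0)$. This proves (a). Applied to $E_{\nu_+}$ and $E'$, it gives a function $G$ as in (b), possibly with complex coefficients. Normalize $LG$ to be monic and take the real parts of the coefficients of $G$.

If $k\le5$, then $E_{\nu_-}$ is spanned by $1$ and $z$, so its Wronskian never vanishes. If $\lfloor(k+2)/4\rfloor=\lfloor d/2\rfloor$, then $\dim E_{\nu_+}=2d$. An element of $E_{\nu_+}$ with a zero of order $2d$ at the origin, or of $E'$ with a zero of order $2d-1$, satisfies $LG=0$ by \eqref{degree}. It vanishes by uniqueness for this differential equation. So neither Wronskian vanishes at the origin.
\end{proof}

\section{Efficient information at a normal point}

We use the standard notions of \cite[Ch.~25]{vdV}. A nuisance path multiplies the distribution of the latent variables by
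$$\big(1+th_1(x,u,\varepsilon)\big)\big(1+th_2(\delta)\big),$$
where $h_1,h_2$ are bounded and centered, and (i), (ii) remain true for small $t$. Its score is $\E[h_1+h_2\mid w,y]$. Let $\mathcal A_k$ be the space of centered square integrable $\psi(w,y)$ orthogonal to all these scores. The score for $\beta$ is
$$S=\E\big[\sigma_\varepsilon^{-2}\varepsilon\,(1,\xi,\dots,\xi^d)^\T\mid w,y\big].$$
The efficient score is the projection of $S$ on $\mathcal A_k$, and the efficient information $I_k$ is its covariance matrix.

Call a path \emph{elementary} if $h_2$ is orthogonal to $1,\delta,\dots,\delta^k$ and $h_1$ is a finite sum of centered functions of $x$ and of products $f(\xi)h(\varepsilon)$ with $\E h(\varepsilon)=\E\varepsilon h(\varepsilon)=0$, all functions being bounded and continuous. Such paths do preserve (i) and (ii).

In the proofs of Sections 3 and 4 we standardize, so that $\mu=0$, $\sigma_x=1$ and $\sigma_w^2=v:=1/\rho$. This changes $\beta$ by an invertible linear map which rescales $\beta_d$, and it leaves $p$ unchanged. Put $Tf(z)=\E f(x+z)$, with $x$ standard normal. Then $T\He_n=z^n$ and $p=Tm$. For $c\in\mathbf R^{d+1}$, let $q_c(z)=\sum_jc_j\E(\xi+z)^j$. The map $c\mapsto q_c$ is a bijection onto the real polynomials in $\Pi_d$, and the coefficient of $z^d$ in $q_c$ is $c_d$.

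\subsection{Estimating functions}

\begin{lemma}\label{dual}
(a) Let a centered square integrable $\psi(w,y)$ be orthogonal to the scores of all elementary paths. Then $\psi=a(w)y-b(w)$ and $\E[\psi\mid x]=0$. The formula $\ell(z^n)=\E\,a(w)\He_n(x)$ defines a bounded functional on $F_v$, which determines $\psi$ and satisfies
\begin{equation}\label{annih}
\ell(Lz^n)=0\quad(n\ge k),
\end{equation}
\begin{equation}\label{pair}
\E\,\psi\,c^\T S=\ell(q_c).
\end{equation}

(b) Every real functional that satisfies \eqref{annih} and is bounded on $F_\nu$ for some $\nu>v$ corresponds in this way to some $\psi\in\mathcal A_k$.
\end{lemma}

\begin{proof}
(a) Orthogonality to the products $f(\xi)h(\varepsilon)$ means that $\E[\psi\mid\xi,y]$ is affine in $y$. Given $\xi$, the variable $w$ is independent of $y$, and its conditional distributions form a normal location family, which is complete. So the second divided difference of $\psi(w,\cdot)$ vanishes for almost every $w$ and almost every triple of points. By Fubini's theorem, $\psi=a(w)y-b(w)$.

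Since $\mathbf{Var}(y\mid w)\ge\sigma_\varepsilon^2$, we have $a(w)\in L^2$. Since $\E[y\mid w]$ is a polynomial, $b(w)\in L^{3/2}$. Orthogonality to functions of $x$ gives $\E[\psi\mid x]=0$, that is,
$$\E[b(w)\mid x]=m(x)A(x),\qquad\text{where }A(x)=\E[a(w)\mid x].$$
Thus $a$ determines $b$. From $\E[\He_n(x)\mid w]=\rho^{n/2}\He_n(\sqrt\rho\,w)$ we see that the values of $\ell$ on the orthonormal basis of $F_v$ are the normalized Hermite coefficients of $a(w)$. Hence $\ell$ is bounded and determines $a$. Also $\E\psi c^\T S=\E\,a(w)\sum_jc_j\xi^j=\ell(q_c)$.

For real $t$, two normal changes of measure give
\begin{equation}\label{shift}
\begin{split}
\E\,\psi\,e^{(t\delta-t^2/2)/\sigma_\delta^2}&=\E\,A(x+t)\big(m(x)-m(x+t)\big)\\
&=\E\,A(x)\big(m(x-t)-m(x)\big)e^{tx-t^2/2}.
\end{split}
\end{equation}
The operator $T$ maps the factor following $A(x)$ to $(p(z)-p(z+t))e^{tz}=-L(te^{tz})$. Differentiating $n\ge1$ times at $t=0$, which H\"older's inequality justifies, we get
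\begin{equation}\label{hermite}
\sigma_\delta^{-n}\,\E\,\psi\,\He_n(\delta/\sigma_\delta)=-n\,\ell(Lz^{n-1}).
\end{equation}
Orthogonality to all admissible $h_2$ means that $\E[\psi\mid\delta]$ is a polynomial of degree at most $k$. By \eqref{hermite}, this is equivalent to \eqref{annih}.

(b) Define $a$ by its Hermite coefficients. They are $O((v/\nu)^{n/2})$, so all polynomial multiples of all derivatives of $a$ are square integrable. Put
$$b=m\Big(w-\sigma_\delta^2\frac d{dw}\Big)a,\qquad\psi=a(w)y-b(w).$$
Then $\psi\in L^2$, and normal integration by parts gives $\E[b(w)\mid x]=m(x)A(x)$. A path with $h_2=0$ changes neither $m$ nor the distribution of $\delta$, so $\psi$ has zero mean along it. Hence $\E\psi h_1=0$. Finally, $\E\psi h_2=0$ by \eqref{annih} and \eqref{hermite}.
\end{proof}

\subsection{The number of moments}

\begin{theorem}\label{info}
Consider the model (i), (ii) at a normal point, with $2\le k<2d$.
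\begin{enumerate}[label=(\alph*)]
\item If $2\rho s_k>1$ and $\mu\notin Z_-$, then $I_k$ is nonsingular.
\item If $2\rho s_k<1$ and $\mu\notin Z_+$, then there is $c$ with $c_d=1$ such that $c^\T S$ is an $L^2$ limit of scores of elementary paths. In particular $I_kc=0$, so the information for $\beta_d$ is zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\nu_->v$. The space $LD^{(k)}_{\nu_-}$ is closed by Lemma \ref{index}, and it meets $\Pi_d$ only in zero by Lemma \ref{wronski}. For each $c\neq0$ there is thus a bounded real functional on $F_{\nu_-}$ that vanishes on this space but not on $q_c$. Lemma \ref{dual} gives $\psi\in\mathcal A_k$ with $\E\psi c^\T S\ne0$, so $c^\T I_kc>0$.

(b) Take $\nu_+<v$. By Lemma \ref{wronski}, $q_c=LG$ for some $G\in D_v^{(k)}$ and some $c$ with $c_d=1$. The Taylor series of $G$ converges in $D_v$. So for every $\psi$ as in Lemma \ref{dual}(a), relation \eqref{annih} gives $\ell(q_c)=0$. By \eqref{pair}, $c^\T S$ is orthogonal to all such $\psi$, which is the assertion.
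\end{proof}

If $1/\rho$ is noncritical, the inequality $2\rho s_k>1$ is equivalent to $k\ge2d-2N(1/\rho)$. This is the count in the abstract. The case $k=2d$ is covered by Theorem \ref{eff}.

\medskip
\textbf{Remark 1.} The functions in $\mathcal A_k$ are doubly robust. Provided they are integrable, they keep zero mean if the distribution of $x$ is changed arbitrarily. They also do so if instead the distribution of $\delta$ is changed with its first $k$ moments preserved. For $d=2$, let $x_0$ be the vertex of $m$. In the original units, one such function has
$$a(w)=\exp\Big\{-\frac{(w-2x_0+\mu)^2}{2(\sigma_x^2-\sigma_\delta^2)}\Big\},\qquad\sigma_x>\sigma_\delta .$$
Indeed, $A$ is then proportional to the density of $x$ reflected about $x_0$, and the substitution $x\mapsto2x_0-t-x$ shows that \eqref{shift} vanishes.

\subsection{Efficiency of the Corrected Score estimator}

For $k=2d$, the components of the estimating function for $\beta$ in \cite{LK} span the functions $a(w)y-b(w)$ with $a\in\Pi_d$ and zero conditional mean given $x$. Put
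$$\rho_d=\frac1{2\sin(\pi\lfloor d/2\rfloor/d)}.$$
This equals $1/2$ for even $d$.

\begin{theorem}\label{eff}
Consider the model (i), (ii) at a normal point, with $k=2d$. Then $I_{2d}$ is nonsingular, and the following holds.
\begin{enumerate}[label=(\alph*)]
\item If $\rho<\rho_d$, the ACM of the CS estimator equals $I_{2d}^{-1}$.
\item Let $\rho>\rho_d$, and fix $m$ and the distributions of $x,\delta,\varepsilon$. For all but at most $d$ values of $\sigma_u^2$, the ACM exceeds $I_{2d}^{-1}$ by a nonzero positive semidefinite matrix.
\end{enumerate}
\end{theorem}

\begin{proof}
If $a\in\Pi_d$, then $\ell(z^n)=0$ for $n>d$, and \eqref{annih} follows from \eqref{degree}. So the CS functions belong to $\mathcal A_{2d}$. Their pairing \eqref{pair} with $S$ is nondegenerate, hence $I_{2d}$ is nonsingular. The influence function of the CS estimator has components in $\mathcal A_{2d}$ and identity cross-covariance with $S$. Its covariance is therefore at least $I_{2d}^{-1}$, with equality exactly when the CS functions span the same space as the components of the efficient score.

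The operator $L$ is injective on $D_\nu^{(2d)}$, by uniqueness for $LG=0$. For noncritical $\nu$, Lemma \ref{index} then shows that the bounded functionals on $F_\nu$ satisfying \eqref{annih} form a space of dimension $d+1+2N(\nu)$.

(a) Here $N(v)=0$. By Lemma \ref{dual}(a), $\mathcal A_{2d}$ contains only the CS functions, which proves the claim.

(b) Choose a noncritical $\nu>v$ with $N(\nu)>0$. There is a real $\ell\neq0$, bounded on $F_\nu$, that satisfies \eqref{annih} and vanishes on $\Pi_d$. The corresponding $\psi=ay-b$ is orthogonal to the efficient score, and $a,b$ do not depend on $\sigma_u$. It suffices to find a CS function $\psi_1=a_1y-b_1$ with $\E\psi\psi_1\ne0$.

The Hermite expansion in $u$ gives
$$\mathbf{Var}(y\mid x)=\sigma_\varepsilon^2+\sum_{j=1}^d\frac{\sigma_u^{2j}}{j!}\,m^{(j)}(x)^2.$$
Conditioning on $(x,\delta)$, we obtain
$$\E\psi\psi_1=C_0+\sum_{j=1}^d\frac{\sigma_u^{2j}}{j!}\,\E\big[a(w)a_1(w)m^{(j)}(x)^2\big],$$
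where $C_0$ does not depend on $\sigma_u$. Suppose that this polynomial in $\sigma_u^2$ is identically zero for every $a_1\in\Pi_d$. Since $\E[m^{(j)}(x)^2\mid w]$ has degree exactly $2(d-j)$, it follows that $a(w)$ is orthogonal to $\Pi_{3d-2}$. Thus $\ell$ vanishes on $\Pi_{3d-2}$. It also vanishes on the polynomials $Lz^n$, $n\ge2d$, which have all degrees from $3d-1$ on. Hence $\ell=0$, a contradiction. So for some $a_1$ the polynomial is nonzero, and it has at most $d$ roots.
\end{proof}

\section{Confidence sets and rates of estimation}

Nonsingular information is a first-order property and does not by itself give a root-$n$ consistent procedure. We now construct one. Fix $B,V>0$ and add an assumption.

\begin{enumerate}[label=(\roman*),start=3]
\item $|\beta|\le B$ and $\E(1+y^2)e^{tw}\le Be^{Vt^2/2}$ for all real $t$.
\end{enumerate}

Let $\mathcal P_k$ be the class of all distributions satisfying (i)--(iii), with the given values of the known moments. In this section $P_0\in\mathcal P_k$ is a normal point with $\sigma_w^2<V$ that satisfies (iii) with a constant smaller than $B$. Any $V>\sigma_w^2$ is possible if $B$ is large. Put
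$$\rho_V=\frac{\sigma_x^2}{2V-\sigma_w^2},$$
so that $\rho_V\uparrow\rho$ as $V\downarrow\sigma_w^2$.

\subsection{Construction}

For $P\in\mathcal P_k$ and complex $z$, let $\Gamma_P=(\Phi,\Psi)$, where $\Phi(z)=\E e^{zw}$ and $\Psi(z)=\E ye^{zw}$. Let $\widehat\Gamma$ be the corresponding pair of sample means. Define a norm by the area integral
$$\|\Gamma\|^2=\frac1\pi\int_{\mathbf C}|\Gamma(z)|^2\,\frac{e^{-2V(\Re z)^2}}{(1+|z|^2)^2}\,dA(z).$$
By (iii), $\E_P\|\widehat\Gamma-\Gamma_P\|^2\le B/n$. For $0<\alpha<1/2$, put
$$\mathcal C_n=\big\{\beta(P):\ P\in\mathcal P_k,\ \|\widehat\Gamma-\Gamma_P\|^2\le B/(\alpha n)\big\}.$$
The size of this set is controlled by the next inequality, in which $P$ need not be close to normal.

\begin{proposition}\label{stab}
Let $2\le k<2d$, $\mu\notin Z_-$, $0<\gamma\le1$ and $\gamma<2\rho_Vs_k$. Then
$$|\beta(P)-\beta(P_0)|\le C\,\|\Gamma_P-\Gamma_{P_0}\|^\gamma\qquad\text{for all }P\in\mathcal P_k.$$
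\end{proposition}

\begin{proof}
Choose $\lambda>\lambda_0>1/\rho_V$, $\nu=\nu_-$ and $0<\theta<1$ so that $\theta^2\nu/\lambda>\gamma$. Suppose the claim is false. As $\beta$ is bounded, there are sequences of $P\in\mathcal P_k$ and of numbers $\Delta>0$ with
$$\|\Gamma_P-\Gamma_{P_0}\|\le\Delta\to0,\qquad|\beta(P)-\beta(P_0)|/\Delta^\gamma\to\infty.$$
We omit the index and pass to subsequences freely. Define $R$ by $\Delta e^{\lambda R^2/2}=1$.

\smallskip
\emph{Step 1. A differential equation on a large disc.}
The mean value inequality on unit discs gives
$$|\Gamma_P(z)-\Gamma_{P_0}(z)|\le C\Delta e^{V(\Re z)^2+C|z|}.$$
Now standardize by the mean and variance of $x$ under $P_0$, and rescale $V$ accordingly. Then $\Gamma_{P_0}=(1,p)e^{vz^2/2}$, and $V(\Re z)^2-v\Re(z^2)/2\le|z|^2/(2\rho_V)$. Therefore
\begin{equation}\label{close}
|\Phi e^{-vz^2/2}-1|+|\Psi e^{-vz^2/2}-p|\le C\Delta e^{\lambda_0|z|^2/2}.
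\end{equation}
The right side tends to zero uniformly on $|z|\le R$. On this disc $\Phi$ has no zeros, and
\begin{equation}\label{rem}
\Psi/\Phi=p+r,\qquad|r(z)|\le C\Delta e^{\lambda|z|^2/2}.
\end{equation}

Let $\varphi(z)=\E_Pe^{zx}$, and let $m_1$ be the regression of $y$ on $x$ under $P$. By (i), $\Phi=\varphi\,\E_Pe^{z\delta}$ and $\Psi=(m_1(\partial)\varphi)\,\E_Pe^{z\delta}$, where $\partial=d/dz$ and all factors are entire. So on the disc we may write $\varphi=e^{z^2/2+J}$ with $J(0)=0$. Put $G=J'$ and $p_1=Tm_1$. For analytic $U$ we have
$$m_1(\partial)\big(e^{z^2/2}U\big)=e^{z^2/2}\sum_{j=0}^d\frac{p_1^{(j)}}{j!}U^{(j)},$$
as one checks on $U=e^{tz}$. With $U=e^J$ this yields
\begin{equation}\label{nonlin}
p_1+\sum_{j=1}^d\frac{p_1^{(j)}}{j!}(\partial+G)^{j-1}G=p+r.
\end{equation}
The first $k$ cumulants of $\delta$ are the same under $P$ and $P_0$. Hence \eqref{close} and Cauchy's estimates give
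\begin{equation}\label{init}
G^{(i)}(0)=O(\Delta),\qquad0\le i<k.
\end{equation}

\smallskip
\emph{Step 2. Linearization.}
By Jensen's inequality and (iii), $|\varphi(z)|\le\Phi(\Re z)\le e^{C(1+|z|^2)}$. So $\Re J\le CR^2$ on the disc. By the Borel--Carath\'eodory inequality, the functions $G(R\zeta)/R$ are locally uniformly bounded in $|\zeta|<1$. Let $H$ be their limit. By \eqref{init} and $k\ge2$, we have $H(0)=H'(0)=0$.

Moreover $G''=O(1/R)$ on $|z|\le R/2$, so $G\to0$ on compact sets. Then \eqref{nonlin} gives $p_1\to p$. Substitute $z=R\zeta$ in \eqref{nonlin} and divide by $R^d$. In the limit, $(\zeta+H)^d=\zeta^d$. Since $H'(0)=0$, this forces $H=0$.

Consequently, uniformly on $|z|\le\theta R$, we have $G^{(i)}=o(1)$ for each $i\ge1$ and $G=o(1)(1+|z|)$. The coefficient of $\partial^i$ in $(\partial+G)^{j-1}$, for $i<j-1$, is a polynomial in $G,G',\dots$ of degree at most $j-1-i$ with no constant term. Thus, with $q=p-p_1$, equation \eqref{nonlin} becomes
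\begin{equation}\label{lin}
LG+\sum_{i=0}^{d-1}b_iG^{(i)}=q+r,\qquad b_i(z)=o(1)(1+|z|)^{d-1-i},
\end{equation}
uniformly on $|z|\le\theta R$.

\smallskip
\emph{Step 3. Location of a weighted maximum.}
Let $|q|$ be the norm of the coefficient vector of $q$. It is comparable to $|\beta(P)-\beta(P_0)|$. Put
$$M=|q|+\max_{|z|\le\theta R}e^{-\nu|z|^2/2}|G(z)|.$$
Then $\Delta^\gamma=o(M)$. By \eqref{rem}, on the disc,
\begin{equation}\label{rsmall}
e^{-\nu|z|^2/2}|r(z)|\le C\max(\Delta,\Delta^{\nu/\lambda})=o(M).
\end{equation}
By Montel's theorem, we may assume that $G/M\to G_*$ on compact sets and $q/M\to q_*$. The function $G_*$ is entire and bounded by $e^{\nu|z|^2/2}$. It satisfies $LG_*=q_*$ by \eqref{lin}, and it has a zero of order at least $k$ at the origin by \eqref{init}. Lemmas \ref{index} and \ref{wronski} give $G_*=0$, and hence $q_*=0$.

The maximum in the definition of $M$ therefore equals $(1+o(1))M$, and it is attained at points $z_0$ with $|z_0|\to\infty$. On the annulus $\theta R-1\le|z|\le\theta R$, the weighted modulus of $G$ is at most
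$$CRe^{-\nu(\theta R-1)^2/2}=\Delta^{\theta^2\nu/\lambda+o(1)}=o(M).$$
So $|z_0|\le\theta R-1$.

\smallskip
\emph{Step 4. Rescaling at the maximum.}
For $|\zeta|\le|z_0|$, maximality gives
$$\left|\frac{G(z_0+\zeta/\bar z_0)}{G(z_0)}\right|\le\exp\Big(\nu\Re\zeta+\frac{\nu|\zeta|^2}{2|z_0|^2}\Big).$$
Every limit of these ratios is entire, bounded by $|e^{\nu\zeta}|$, and equal to $1$ at the origin. By Liouville's theorem it is $e^{\nu\zeta}$. Hence
$$G^{(i)}(z_0)=(\nu^i+o(1))\,\bar z_0^{\,i}\,G(z_0).$$
By \eqref{symbol}, the left side of \eqref{lin} at $z_0$ equals
$$G(z_0)\Big[p_d\prod_{j=1}^{d-1}\big(\nu\bar z_0-(\omega^j-1)z_0\big)+o(|z_0|^{d-1})\Big].$$
As $\nu$ is noncritical, its modulus is at least $C^{-1}|z_0|^{d-1}|G(z_0)|$. The right side of \eqref{lin} at $z_0$ is $o(|G(z_0)|)$, by \eqref{rsmall} and $|q|=o(M)$. This is a contradiction.
\end{proof}

\subsection{Upper and lower bounds}

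\begin{theorem}\label{conf}
Let $2\le k<2d$, and let $P_0$ be a normal point as above.
\begin{enumerate}[label=(\alph*)]
\item For every $n$ and every $P\in\mathcal P_k$, the set $\mathcal C_n$ contains $\beta(P)$ with probability at least $1-\alpha$.
\item Let $\mu\notin Z_-$. If $2\rho_Vs_k>1$, then $\operatorname{diam}\mathcal C_n=O_{P_0}(n^{-1/2})$. This applies whenever $2\rho s_k>1$ and $V$ is close enough to $\sigma_w^2$. If $2\rho_Vs_k\le1$, then $\operatorname{diam}\mathcal C_n=O_{P_0}(n^{-\tau})$ for every $\tau<\rho_Vs_k$.
\item Let $\mu\notin Z_+$ and $2\rho s_k<1$. Let $\mathcal J_n$ be any confidence intervals for $\beta_d$ with coverage at least $1-\alpha$ on $\mathcal P_k$. Then, for every $M>0$,
$$\liminf_{n\to\infty}P_0\big(\operatorname{length}\mathcal J_n\ge M/\sqrt n\big)\ge1-2\alpha.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Markov's inequality. Under $P_0$, every $P$ that enters the definition of $\mathcal C_n$ satisfies
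$$\|\Gamma_P-\Gamma_{P_0}\|\le\sqrt{B/(\alpha n)}+\|\widehat\Gamma-\Gamma_{P_0}\|=O_{P_0}(n^{-1/2}).$$
So (b) follows from Proposition \ref{stab}.

For (c), take $c$ from Theorem \ref{info}(b) and let $\eta>0$. Choose an elementary path such that $c^\T S+\E[h_1+h_2\mid w,y]$ has $L^2$ norm at most $\eta$. Let $P_t$ follow this path, with regression parameter $\beta+tc$. The latent density changes by a factor $1+O(t)$, and $y$ changes by $t\sum_jc_j\xi^j$. Since $V>\sigma_w^2$ and (iii) holds at $P_0$ with a smaller constant, $P_t\in\mathcal P_k$ for small $t$.

The distributions of $(x,u,\delta,y)$ under $P_t$ are differentiable in quadratic mean at $t=0$. This property passes to $(w,y)$, the score being replaced by its conditional expectation \cite[Sec.~25.5]{vdV}. So the observed Fisher information is at most $\eta^2$. By the Hellinger bound, the total variation distance between the samples from $P_0$ and from $P_{M/\sqrt n}$ is at most $M\eta/2+o(1)$. Hence $\mathcal J_n$ contains both $\beta_d$ and $\beta_d+M/\sqrt n$ with $P_0$-probability at least $1-2\alpha-M\eta/2-o(1)$. Let $\eta\to0$.
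\end{proof}

\textbf{Remark 2.} Let $\widehat P$ minimize $\|\widehat\Gamma-\Gamma_P\|$ over $\mathcal P_k$ to within $n^{-1/2}$. By the same argument, the estimator $\beta(\widehat P)$ converges under $P_0$ at the rates in (b). These upper bounds do not use the normality of $u$ or $\varepsilon$.

\section{The quadratic model without normality}

Let $d=k=2$, so that only the two error variances are known. The reflection in Remark 1 does not depend on normality, and it leads to a result for other distributions. Fix a function $\kappa$ with $0<\kappa\le1$, and replace (iii) by the following assumption.

\begin{enumerate}[label=(\roman*),start=4]
\item $|\beta|\le B$, $\E[x^6+\delta^4+y^2]\le B$, $\det(\E x^{i+j})_{0\le i,j\le2}\ge1/B$, and $|\E e^{is\delta}|\ge\kappa(s)$ for all real $s$.
\end{enumerate}

Let $\mathcal Q$ be the class defined by (i), (ii) and (iv). The next assumption concerns the true distribution only, and the estimator does not use it.

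\begin{enumerate}[label=(\roman*),start=5]
\item The variable $x$ has a density $f\in C^4$. The functions $f$ and $f_*=f'^2-ff''$ are positive, and their logarithms have negative second derivatives everywhere. The characteristic function $\chi$ of $x$ satisfies
$$|\chi(s)|+|\chi'(s)|+|\chi''(s)|\le C\kappa(s)(1+|s|)^{-3}.$$
\end{enumerate}

Normal, logistic and Gumbel densities satisfy (v) whenever $\kappa$ is bounded below by a multiple of a negative power of $1+|s|$. A normal density also satisfies it when $\kappa$ is a multiple of $e^{-\sigma^2s^2/2}$ with $\sigma<\sigma_x$, in agreement with the threshold $\rho=1/2$.

The lemma below is a variation diminishing argument in the sense of Karlin \cite{Kar}.

\begin{lemma}\label{tp}
Assume (v). Let $F$ be a distribution with a finite second moment and at least three support points. Let $q\in\Pi_2$ be real and nonzero, with $\int q\,dF=0$. Then, for every real $t_0$,
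$$\Lambda(q,F,t_0):=\int_0^\infty e^{-ist_0}\chi(s)\int q(x)e^{isx}\,dF(x)\,ds\ne0.$$
\end{lemma}

\begin{proof}
Put $r(t)=\int f(t-x)q(x)\,dF(x)$. By (v), $f$ and $f'$ are bounded. So $r$ is continuously differentiable and integrable, with $\int r=0$. Inserting $e^{-\eta s}$ in $\Lambda$ and letting $\eta\downarrow0$, we get
$$\Lambda=\pi r(t_0)+i\ \mathrm{p.v.}\!\int\frac{r(t)}{t-t_0}\,dt.$$
Suppose that $\Lambda=0$. Then $r(t)/(t-t_0)$ is continuous and orthogonal to $1$ and $t$, so it has two distinct zeros. Thus $r$ has zeros $t_1\le t_2\le t_3$, not all equal, where a repeated point is a double zero. Put $f_i(x)=f(t_i-x)$, with $f'$ in place of $f$ if $t_i=t_{i-1}$. Then $\int f_iq\,dF=0$ for $i=1,2,3$.

We use P\'olya's criterion \cite[Ch.~XI]{KS}: if the Wronskians of all initial segments of a list of smooth functions never vanish, then a nontrivial combination of the first $j$ functions has at most $j-1$ zeros, counted with multiplicity. For $j=1,2,3$, the determinants $\det(\partial_t^a\partial_x^bf(t-x))_{0\le a,b<j}$ are the values at $t-x$ of
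$$f,\qquad f_*,\qquad(f_*'^2-f_*f_*'')/f.$$
They are positive by (v). Apply the criterion to the functions $t\mapsto\partial_x^bf(t-x)$, $b=0,1,2$. It shows that $\det(f_i^{(b)}(x))_{i\le j,\,b<j}\neq0$ for all $x$ and $j\le3$. These are the Wronskians of $f_1,f_2,f_3$, so the criterion applies to this list too.

Hence some combination $h$ of the $f_i$ has simple zeros at the sign changes of $q$ and no other zeros. The product $hq$ has constant sign and at most two zeros, while $\int hq\,dF=0$. This is impossible when $F$ has three support points.
\end{proof}

For two distributions $P,\widetilde P$, put
\begin{multline*}
D(P,\widetilde P)=|\E w-\widetilde\E w|+|\E w^2-\widetilde\E w^2|+|\E y-\widetilde\E y|\\
+\int_{\mathbf R}\frac{|\Phi(is)-\widetilde\Phi(is)|+|\Psi(is)-\widetilde\Psi(is)|}{1+s^2}\,ds.
\end{multline*}
Let $\widehat\beta=\beta(\widehat P)$, where $\widehat P\in\mathcal Q$ minimizes the distance $D$ from the empirical distribution to within $n^{-1/2}$. For measurability, choose $\widehat P$ from a countable $D$-dense subset.

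\begin{theorem}\label{quad}
Fix a density $f$ satisfying (v). Let $\mathcal Q_f$ consist of those $P\in\mathcal Q$ for which $x$ has density $f$ and $|\beta_2|\ge1/B$. Then
$$|\beta(\widetilde P)-\beta(P)|\le C\,D(P,\widetilde P)\qquad\text{for all }P\in\mathcal Q_f,\ \widetilde P\in\mathcal Q.$$
In particular, $\beta$ is identified within $\mathcal Q$ at every $P\in\mathcal Q_f$, and
$$\sup_{P\in\mathcal Q_f}\E_P|\widehat\beta-\beta|\le Cn^{-1/2}.$$
\end{theorem}

\begin{proof}
Tildes refer to $\widetilde P$. Write $\Delta=D(P,\widetilde P)$ and $X=-i\,d/ds$, put $q=\widetilde m-m=\widetilde g-g$, and let $F$ be the distribution of $x$ under $\widetilde P$. Since the variance of $\delta$ is known, the first two moments of $x$ under $P$ and $\widetilde P$ differ by $O(\Delta)$. So do the means of $y$. Therefore $\int q\,dF=O(\Delta)$.

Evaluate $\Phi$ and $\Psi$ at $is$. From $\chi\Psi=\Phi\,m(X)\chi$ we obtain
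$$\chi\,\widetilde m(X)\widetilde\chi-\widetilde\chi\,m(X)\chi
=\frac{\chi(\widetilde\Psi-\Psi)-(\widetilde\Phi-\Phi)\,m(X)\chi}{\widetilde\E e^{is\delta}}.$$
By (iv) and (v), this function has $L^1$ norm $O(\Delta)$.

Let $x_0=-\beta_1/(2\beta_2)$ be the vertex of $m$. Then
$$e^{-2isx_0}\big(\widetilde\chi\,m(X)\chi-\chi\,m(X)\widetilde\chi\big)
=-\beta_2\frac d{ds}\Big[e^{-2isx_0}(\widetilde\chi\chi'-\chi\widetilde\chi')\Big].$$
The integral of this expression over $(0,\infty)$ is $i\beta_2(\E x-\widetilde\E x)=O(\Delta)$. Multiplying the previous identity by $e^{-2isx_0}$, integrating and adding, we find $\Lambda(q,F,2x_0)=O(\Delta)$.

The distributions $F$ allowed by (iv) form a weakly compact set, and each has at least three support points. Also $|2x_0|\le B^2$. The function $|\Lambda(q,F,t_0)|+|\int q\,dF|$ is continuous on the compact set of triples with such $F$, $|q|=1$ and $|t_0|\le B^2$. By Lemma \ref{tp} it has a positive minimum there. By homogeneity, $|q|\le C\Delta$.

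Finally, (iv) implies that the expected distance $D$ between $P$ and the empirical distribution is at most $Cn^{-1/2}$. The triangle inequality gives the same bound for $\E_PD(P,\widehat P)$, and the risk bound follows.
\end{proof}

\section{Conclusion}

At a normal point, the requirement of $2d$ known moments is justified when $\rho<\rho_d$. With one moment fewer the leading coefficient has zero information, and with all $2d$ moments the CS estimator is efficient. Above $\rho_d$, outside the exceptional parameter values stated above, the CS estimator is inefficient, and each index $j$ with $2\rho\sin(\pi j/d)>1$ makes two moments unnecessary. For example, the second simulation experiment of \cite{LK} has $d=2$ and $\rho=10/11$, so the variance of $\delta$ would have sufficed for the root-$n$ rate. For the quadratic model this conclusion extends to the non-normal distributions of Theorem \ref{quad}.

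The lower bounds and Theorem \ref{eff}(a) refer to assumption (i). They are not claimed for the smaller model with independent $\varepsilon$, where higher moments of $y$ carry further information. The upper bounds hold in both models. We have not treated the boundary cases $2\rho s_k=1$ and $\rho=\rho_d$, and we do not claim that the exponents below $1/2$ in Theorem \ref{conf}(b) are optimal. Our procedures minimize over infinite-dimensional classes, and their numerical implementation remains to be studied.

\end{document}
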